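# On the limits of exaggeration in distillation: how far can a student disobey?

Claude

*Autonomous unpublished manuscript*

## Abstract

A self-distilled student does not copy its teacher. Nagarajan et al. proved that, in linear regression trained by gradient flow, it *exaggerates* the teacher's preference for the top eigendirections of the data. Their theorem gives the sign of this deviation. We determine its largest possible size.

First, we show that any distillation pipeline with $m$ training runs acts on the spectrum like a statistical test on $m$ exponential samples. This holds under arbitrary loss schedules, teacher checkpoints, ensembles and warm starts. It yields an exact limit on exaggeration, which online distillation attains. Frozen teachers obey a second, much tighter exact limit. To separate two eigenvalues with relative gap $\delta$, they need $e^{\Theta(1/\delta)}$ runs, whereas online teachers need $\Theta(1/\delta^2)$. Next, we characterize the loss schedules under which a student exaggerates at all, and find that long training on a mixed loss reverses the effect. Finally, we compute the largest factor by which exaggeration can improve on optimal early stopping. For one student, a frozen teacher and $n$ samples, it is exactly $(1+\sqrt n)/2$.

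## 1 Introduction

In knowledge distillation [2], a student is trained on the outputs of a teacher. Even when the two share an architecture, the student often ends up different from the teacher, and better [3, 4]. Nagarajan et al. [1] trace this to a bias in the eigenspace. Gradient flow fits the top eigendirections of the data first, and a student has this tendency more strongly than its teacher. When the two have made equal progress along one direction, the student has made less along every lower one.

This suggests treating exaggeration as a resource, and there are many ways one might try to obtain more of it. One can distill for several generations [3], switch between the labels and the teacher during training [1, 6], or follow the teacher's intermediate checkpoints [7, 8]. The theorem of [1] concerns one student with one fixed target, and it does not bound the size of the effect.

How much exaggeration can a given number of training runs produce, and how much can it pay? We answer both parts exactly, in the model of [1].

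(i) **The limit of exaggeration.** We characterize what $m$ runs can learn (Theorem 3.1). We then find the most exaggerated pipeline, both overall and among those with frozen teachers (Theorem 3.2). In each class, one recipe is extremal for all pairs of eigenvalues at once.

(ii) **An exponential cost of freezing the teacher.** We find the number of runs needed to learn one eigendirection while ignoring a nearby one, including the leading constants (Corollary 3.3). For a 10% gap and 10% tolerance, it is about 600 with online teachers and more than $10^{12}$ with frozen ones.

(iii) **The schedules that exaggerate.** Until it has trained as long as its teacher, a student may mix the two losses in any way. After that, exaggeration holds for all spectra if and only if the student uses pure distillation followed by pure label training (Theorem 4.1).

(iv) **The payoff.** We compute the largest improvement in fixed-design risk that an exaggerating pipeline can achieve over optimal early stopping, for every $m$ and $n$ (Theorem 5.1). For isotropic signals, exaggeration never helps, while reversing it does (Proposition 5.2).

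### 1.1 What existing theory leaves open

The strongest results on repeated self-distillation concern ridge regression. There, enough rounds attain the best spectral shrinkage rule [10, 12]. These results allow distillation weights outside $[0,1]$ or negative penalties. Pareek et al. [10] observe numerically that the required weights grow as the eigenvalues approach each other.

We study the usual form of distillation, with gradient-based training and weights in $[0,1]$. The interpolation arguments of the ridge theory are then unavailable, and the spectral gap determines how many runs are needed. Our lower bounds hold for every schedule, and each is attained.

## 2 Background and Notation

Let $\mathbf X\in\mathbb R^{n\times p}$ be a dataset with labels $\mathbf y\in\mathbb R^n$. As in [1], the Gram matrix $\mathbf G=\mathbf X\mathbf X^\top$ is invertible. Its eigenvalues are $\lambda_1\ge\dots\ge\lambda_n>0$.

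**Runs and pipelines.** A *run* is gradient flow, for a finite time, on

$$
\tfrac12(1-w(s))\,\|\mathbf X\boldsymbol\beta-\mathbf y\|^2+\tfrac12 w(s)\,\|\mathbf X\boldsymbol\beta-\mathbf X\mathbf b(s)\|^2 .
$$

Here $w(s)\in[0,1]$ is the distillation weight and $\mathbf b(s)$ is the teacher at time $s$.

A *pipeline* is a sequence of $m$ runs, and it outputs the final model of the last one. The initial point and the teachers of a run may be any weighted averages of the zero model and of checkpoints from earlier runs. All choices are measurable in $s$.

A pipeline is *offline* if every run starts from zero, the first run uses only the labels, and each later run uses the final model of the previous run as a frozen teacher. The durations and the students' schedules are arbitrary. The setting of [1] is the offline pipeline with $m=2$ and $w\equiv1$ in the second run.

**Filters.** Every checkpoint has the form $\boldsymbol\beta=\mathbf X^\top\mathbf G^{-1}h(\mathbf G)\mathbf y$ for a scalar function $h$, its *filter*. The value $h(\lambda)$ is the fraction of the labels fitted along a direction of eigenvalue $\lambda$.

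If $\mathbf b(s)$ has filter $h^{\rm te}_s$, the target at time $s$ has filter $g_s=1-w(s)+w(s)h_s^{\rm te}$. The flow reads $\partial_s h_s=-\lambda(h_s-g_s)$, so

$$
h_s(\lambda)=e^{-\lambda s}h_0(\lambda)+\int_0^s\lambda e^{-\lambda u}\,g_{s-u}(\lambda)\,du. \tag{1}
$$

Once the hyperparameters are fixed, (1) defines $h(\lambda)\in[0,1)$ for all $\lambda>0$. We write

$$a(u)=1-e^{-u},$$

so that training from zero on the labels for time $T$ gives the filter $a(\lambda T)$.

**Exaggeration.** The *effective time* of a filter is

$$
\tau(\lambda)=-\lambda^{-1}\log(1-h(\lambda)).
$$

This is how long label training would take to reach $h(\lambda)$. A pipeline *exaggerates* if $\tau$ is non-decreasing on $(0,\infty)$. It *reverses* if $\tau$ is strictly decreasing. In this language, the theorem of [1] says that the filter $a(\lambda t)a(\lambda T)$ has strictly increasing effective time.

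## 3 Exaggeration has an exact limit

Equation (1) can be read as a random walk backwards through the pipeline. Start at the output and rewind the current run by an exponential time of rate $\lambda$. Jump to the target that the run was using at that moment, or to its initial point if the rewind passes time zero. Repeat until the walk reaches the labels or the zero model. Then $h(\lambda)$ is the probability of reaching the labels.

The walk draws at most one exponential variable per run, and it sees $\lambda$ only through these draws. A pipeline is therefore a randomized test about $\lambda$.

**Theorem 3.1** (proof in §B.1)**.** *Let $E_1,\dots,E_m$ be independent exponential variables of rate $\lambda$. The filter of any pipeline with $m$ runs can be written as*

$$
h(\lambda)=\mathbb E_\lambda\,\varphi(E_1+\dots+E_m)
$$

*for a measurable $\varphi:[0,\infty)\to[0,1]$ that does not depend on $\lambda$. Conversely, every such $\varphi$ of bounded support arises from a pipeline with $m$ runs.*

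Two pipelines will turn out to be extremal. In both, all runs start from zero and last for the same time $t$. The first run uses only the labels, and the others use only their teacher.

- In the **frozen chain**, run $j$ learns from the final model of run $j-1$. Its filter is $M_m(\lambda t)$, where $M_m(u)=a(u)^m$.
- In the **online chain**, run $j$ at time $s$ learns from run $j-1$ at time $s$. Its filter is $S_m(\lambda t)$, where $S_m(u)=1-e^{-u}\sum_{j<m}u^j/j!$.

The functions $M_m$ and $S_m$ are the distribution functions of the *maximum* and the *sum* of $m$ standard exponential variables.

**Theorem 3.2** (proof in §B.2)**.** *Let $h$ be the filter of a pipeline with $m$ runs. Let $\lambda>\mu>0$ and $t>0$.*

*(a) If $h(\lambda)\ge S_m(\lambda t)$, then $h(\mu)\ge S_m(\mu t)$.*

*(b) If the pipeline is offline and $h(\lambda)\ge M_m(\lambda t)$, then $h(\mu)\ge M_m(\mu t)$.*

As in [1], we compare models that have made equal progress along one direction. Part (a) says that the online chain then relies least on *every* lower direction. Ensembles, warm starts and other orderings of the checkpoints cannot improve on it. Part (b) says that, with frozen teachers, neither loss-switching nor unequal training times can improve on the frozen chain.

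### 3.1 Frozen teachers need exponentially many runs

Fix a tolerance $\varepsilon\in(0,1/2)$. A filter *separates a gap $\delta$ at $\lambda$* if

$$h(\lambda)\ge1-\varepsilon\qquad\text{and}\qquad h((1-\delta)\lambda)\le\varepsilon.$$

Let $m_{\rm all}(\delta)$ be the least number of runs with which a pipeline can do this. Let $m_{\rm off}(\delta)$ be the same number for offline pipelines. By rescaling time, neither depends on $\lambda$.

**Corollary 3.3** (proof in §B.3)**.** *Let $z$ be the $(1-\varepsilon)$-quantile of the standard normal law, and put $A=-\log(1-\varepsilon)$ and $B=-\log\varepsilon$. As $\delta\to0$,*

$$
m_{\rm all}(\delta)\sim\frac{4z^2}{\delta^2},\qquad\qquad m_{\rm off}(\delta)\sim A\left(\frac BA\right)^{1/\delta}.
$$

The random walk explains the difference. It enters an online teacher at the checkpoint to which it has already rewound, so its draws accumulate. It always enters a frozen teacher at the final checkpoint, so it forgets the sizes of its earlier draws.

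**Connection to prior theory.** When $h$ is a distribution function in $\lambda$, exaggeration is what reliability theory calls *increasing failure rate average*. The non-strict form of the theorem of [1] is thus an instance of the closure theorem of Birnbaum, Esary and Marshall [13], applied to two exponential components in parallel. Similarly, the case of Theorem 3.2(b) in which every student has $w\equiv1$ follows from a comparison of parallel systems by Kochar and Xu [14]. Our proof covers arbitrary schedules. For part (a), the new step is Theorem 3.1, after which the Neyman–Pearson argument [15] applies.

## 4 Mixing the losses can reverse the exaggeration

Theorem 3.2 shows that loss-switching cannot raise the limit. We now ask when it preserves exaggeration at all. Consider a frozen teacher trained on the labels for time $T>0$, and a student trained from zero for time $t>0$. Set $w(s)=0$ for $s>t$.

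**Theorem 4.1** (proof in §B.4)**.**

*(a) The student exaggerates if and only if there is a $c\ge T$ such that $w=1$ almost everywhere on $(T,c)$ and $w=0$ almost everywhere on $(c,\infty)$. In that case its effective time is strictly increasing, unless $w=0$ almost everywhere.*

*(b) Suppose the student uses a constant weight $w\in(0,1)$. It exaggerates if and only if $t\le T$. It reverses if and only if $(1-w)\,t\ge2T$.*

The teacher's training time is thus a sharp threshold. Before it, every schedule is allowed. After it, an abrupt switch from the teacher to the labels preserves exaggeration. A gradual switch, or a switch in the other direction, violates the inequality of [1] for some pair of eigenvalues. With a constant mixed loss and long enough training, the opposite inequality holds for all pairs.

## 5 Connecting exaggeration to generalization

Let $\mathbf y=\mathbf X\boldsymbol\beta^\star+\boldsymbol\xi$, where the noise has mean zero and covariance $\sigma^2\mathbf I$ with $\sigma>0$. Hyperparameters may be tuned to the problem, but not to the realized noise. Our baseline is label training with the *best* stopping time, so distillation gets no credit for repairing a badly stopped teacher.

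### 5.1 The largest possible payoff

We use the fixed-design prediction risk, as in [10]:

$$
R(h)=\sigma^{-2}\,\mathbb E\|\mathbf X\boldsymbol\beta-\mathbf X\boldsymbol\beta^\star\|^2=\sum_{k=1}^n\Big[(1-h(\lambda_k))^2\theta_k^2+h(\lambda_k)^2\Big]. \tag{2}
$$

Here $\theta_k$ is the $k$'th coordinate of $\mathbf X\boldsymbol\beta^\star/\sigma$ in the eigenbasis of $\mathbf G$. The *gain* of a pipeline with $R(h)>0$ is $\inf_{T\ge0}R(a(\cdot\,T))/R(h)$. For a function $F$, define

$$
\Gamma_n(F)=\sup_{u\ge0}\ \frac{1+(n-1)\,a(u)^2}{1+(n-1)\,F(u)^2}.
$$

**Theorem 5.1** (proof in §B.5)**.** *Let $m,n\ge2$. The supremum of the gain, over all problems with $n$ samples and all exaggerating pipelines with $m$ runs, equals $\Gamma_n(S_m)$. Over exaggerating offline pipelines, it equals $\Gamma_n(M_m)$. In particular,*

$$
\Gamma_n(M_2)=\frac{1+\sqrt n}{2}.
$$

*For fixed $m$ and $n\to\infty$,*

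$$
\Gamma_n(M_m)\sim\frac{(m-1)^{1-1/m}}{m}\,n^{1-1/m},\qquad \Gamma_n(S_m)\sim(m!)^{2/m}\,\Gamma_n(M_m).
$$

The two suprema are approached by the online and frozen chains. So the student of [1] can beat the best-stopped teacher by any factor below $(1+\sqrt n)/2$, and by no factor above it. Letting that student follow the teacher's checkpoints asymptotically doubles the limit, to $\sqrt n$.

The problems that approach these gains have a wide spectral gap. When the gap is narrow, Corollary 3.3 becomes a statement about risk. Take $\lambda_2=\dots=\lambda_n=(1-\delta)\lambda_1$, with $\theta_1^2=n-1$ and no other signal. By (2), a risk of at most $\varepsilon^2(n-1)$ requires separation with tolerance $\varepsilon$. Separation with tolerance $\varepsilon/2$ achieves this risk once $n-1\ge2/\varepsilon^2$. Reaching it therefore takes $e^{\Theta(1/\delta)}$ offline runs, but only $\Theta(1/\delta^2)$ online runs.

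### 5.2 When exaggeration cannot help

The gains above come from signals concentrated on the top of the spectrum. Without such alignment, exaggeration moves the student in the wrong direction.

**Proposition 5.2** (proof in §B.6)**.** *Let $\boldsymbol\beta^\star$ be independent of the noise, with $\mathbb E\,\boldsymbol\beta^\star\boldsymbol\beta^{\star\top}=\rho\sigma^2\mathbf I$ for some $\rho>0$. Measure risk by $\mathbb E\,(\boldsymbol\beta-\boldsymbol\beta^\star)^\top\boldsymbol\Sigma(\boldsymbol\beta-\boldsymbol\beta^\star)$, for any test covariance $\boldsymbol\Sigma\succ0$.*

*(a) No exaggerating pipeline, of any length, beats optimal early stopping.*

*(b) If $\lambda_1>\lambda_n$, some reversing student from Theorem 4.1(b) strictly beats it.*

## 6 Relation to Existing Work

**Distillation as spectral regularization.** Mobahi et al. [5] showed that self-distillation amplifies an explicit Hilbert-space penalty. Dong et al. [17] related distillation to the denoising effect of early stopping. We build directly on the gradient-flow model and the comparison at equal progress of Nagarajan et al. [1]. Recent work also studies spectral denoising when the student receives fresh inputs [18, 19]. Here all runs share one dataset.

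**Gains from self-distillation.** For ridge regression with real-valued weights, Das and Sanghavi [9] and Dang et al. [11] give conditions under which one student beats its teacher. Pareek et al. [10] obtain a gain of order $r$ from $r$ rounds on data of rank $r$. Lecoiu et al. [12] show that $s$ rounds are necessary and sufficient for optimal shrinkage under a covariance with $s$ spikes. Theorem 5.1 concerns gradient flow with weights in $[0,1]$, and gives the exact extremal gain at every finite $m$ and $n$. The risk decomposition behind Proposition 5.2 is standard in comparisons of gradient flow with ridge regression [16].

**Online distillation.** Harutyunyan et al. [7] motivate learning from checkpoints through the complexity of the targets. Panigrahi et al. [8] show that checkpoints can supply a curriculum that speeds up learning. We identify a different advantage, already present in linear regression: online distillation is the most selective spectral filter available for a given number of runs. The averaging operator in Theorem 3.1 is, up to scaling, the one in the Post–Widder inversion formula [20].

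## 7 Discussion and Future Work

Within the linear model, our results give two design rules.

1. *To suppress the lower eigendirections, follow the teacher's trajectory.* This is optimal, and it can save exponentially many runs.
2. *When mixing the losses, compare the student's training time with the teacher's.* Longer training can turn exaggeration into its opposite. Which of the two helps depends on where the signal lies.

We measured cost by the number of runs. It would be useful to know the corresponding limit for total training time. It would also be valuable to test whether the threshold of Theorem 4.1 appears in neural networks. Appendix A lists the limitations of our results.

# Appendix

## A Limitations

1. Like the theorem of [1], our results concern gradient flow on the squared loss with fixed features. We make no claim about cross-entropy, momentum or feature learning.
2. Teachers come from earlier runs. A run that distills from its own past is not covered.
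3. Theorem 5.1 concerns fixed-design risk. It is a supremum over problems, and typical gains may be much smaller.
4. Theorem 5.1 bounds only exaggerating pipelines. Other pipelines can suppress the *top* of the spectrum, and the bound does not apply to them.

## B Proofs of Theorems

We use two classical facts. The first is the Neyman–Pearson comparison for gamma densities.

**Lemma B.1.** *Let $f_\lambda(u)=\lambda^mu^{m-1}e^{-\lambda u}/(m-1)!$. Let $\lambda>\mu>0$ and $t\ge0$, and let $\varphi$ take values in $[0,1]$. If $\int\varphi f_\lambda\ge\int_0^tf_\lambda$, then $\int\varphi f_\mu\ge\int_0^tf_\mu$.*

*Proof.* The ratio $f_\mu/f_\lambda=(\mu/\lambda)^me^{(\lambda-\mu)u}$ increases in $u$. Let $c>0$ be its value at $t$. Then $(\varphi-\mathbf 1_{[0,t]})(f_\mu-cf_\lambda)\ge0$ everywhere. Integrating gives the claim. ∎

The second is the rule of Biernacki and Krzyż for ratios of power series.

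**Lemma B.2.** *Let $P(u)=\sum_{j\ge1}P_ju^j$ and $Q(u)=\sum_{j\ge1}Q_ju^j$ be entire, with positive coefficients. If $P_j/Q_j$ is non-decreasing in $j$, then $P/Q$ is non-decreasing on $(0,\infty)$.*

*Proof.* We have $u(P'Q-PQ')=\sum_{i>j}(i-j)(P_iQ_j-P_jQ_i)u^{i+j}\ge0$. ∎

### B.1 Proof of Theorem 3.1

We show by induction on $j$ that the checkpoint of run $j$ at time $s$ has filter $\mathbb E_\lambda\,\psi_{j,s}(E_1,\dots,E_j)$. Here $\psi_{j,s}$ takes values in $[0,1]$, is jointly measurable in $s$ and its arguments, and does not depend on $\lambda$.

The labels are represented by the constant $1$ and the zero model by the constant $0$. Averaging preserves such representations. Hence the initial point of run $j$ and its target at time $s$ are represented by functions $\psi^{\rm init}$ and $\psi_s^{\rm tar}$ of $E_1,\dots,E_{j-1}$. By (1) and independence, we may take

$$
\psi_{j,s}=\mathbf 1\{E_j>s\}\,\psi^{\rm init}+\mathbf 1\{E_j\le s\}\,\psi^{\rm tar}_{s-E_j}. \tag{3}
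$$

This completes the induction.

The joint density $\lambda^me^{-\lambda\sum_jE_j}$ depends only on the sum. So the conditional law of $(E_1,\dots,E_m)$ given the sum does not depend on $\lambda$. Taking the conditional expectation of the output's representation gives $\varphi$.

Conversely, suppose $\varphi$ vanishes outside $[0,t]$. Start all runs from zero and train them for time $t$. Give the first run the target $\varphi(t-s)\mathbf y$, by placing weight $1-\varphi(t-s)$ on the zero model. Give each later run the output of the previous run at the same time $s$ as its target. With $Z_j=E_1+\dots+E_j$, recursion (3) yields

$$
\psi_{j,s}=\mathbf 1\{Z_j\le s\}\,\varphi(t-s+Z_j).
$$

Hence $\psi_{m,t}=\varphi(Z_m)$. The choice $\varphi=\mathbf 1_{[0,t]}$ is the online chain, whose filter is therefore $S_m(\lambda t)$. ∎

### B.2 Proof of Theorem 3.2

Part (a) follows from Theorem 3.1 and Lemma B.1, because $\int_0^tf_\lambda=S_m(\lambda t)$.

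For part (b), fix $\lambda>\mu$ and define

$$
\mathcal R_m=\big\{(p,q)\in[0,1)^2:\ p=M_m(\lambda t)\text{ and }q\ge M_m(\mu t)\text{ for some }t\ge0\big\}.
$$

Since $M_m$ is strictly increasing, it suffices to show that $(h(\lambda),h(\mu))\in\mathcal R_m$. This is immediate for $m=1$. Let $m\ge2$, let $g$ be the filter of run $m-1$, and assume $(g(\lambda),g(\mu))\in\mathcal R_{m-1}$.

**Step 1: it suffices to consider a student that uses the labels last.** If the last run has duration $d$, then (1) gives, for $\nu\in\{\lambda,\mu\}$,

$$
h(\nu)=g(\nu)\,a(\nu d)+(1-g(\nu))\,I(\nu),\qquad I(\nu)=\int_0^d(1-w(d-u))\,\nu e^{-\nu u}\,du.
$$

Choose $c\in[0,d]$ with $I(\lambda)=a(\lambda c)$. Lemma B.1 for a single exponential variable gives $I(\mu)\ge a(\mu c)$.

Replace the schedule by pure distillation for time $d-c$, followed by label training for time $c$. This replaces $I(\nu)$ by $a(\nu c)$. It therefore preserves $h(\lambda)$ and does not increase $h(\mu)$, so it is enough to treat the new schedule.

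**Step 2: pure distillation maps $\mathcal R_{m-1}$ into $\mathcal R_m$.** After distilling for time $s$, the student's pair $(p,q)$ satisfies

$$
p=a(\lambda t)^{m-1}a(\lambda s),\qquad q\ge a(\mu t)^{m-1}a(\mu s)
$$

for some $t\ge0$. The case $p=0$ is trivial, so let $s,t>0$.

Define $f$ on $(-\infty,0)$ by $f(\log a(\lambda v))=\log a(\mu v)$ for $v>0$. Then

$$
f'(\log a(\lambda v))=\frac{\mu\,(e^{\lambda v}-1)}{\lambda\,(e^{\mu v}-1)}.
$$

This is non-decreasing in $v$ by Lemma B.2, so $f$ is convex. Choose $t'$ with $p=a(\lambda t')^m$. Jensen's inequality gives

$$
\log q\ge(m-1)f(\log a(\lambda t))+f(\log a(\lambda s))\ge m\,f(\log a(\lambda t'))=\log M_m(\mu t').
$$

**Step 3: label training maps $\mathcal R_m$ into itself.** Let $H=-\log(1-M_m)$. Its derivative

$$
H'(u)=\frac{m}{\sum_{j=0}^{m-1}a(u)^{-j}} \tag{4}
$$

is non-decreasing.

Take $(p,q)\in\mathcal R_m$ with parameter $t$. Label training for time $c$ adds $\lambda c$ to $-\log(1-p)$ and $\mu c$ to $-\log(1-q)$. The new first coordinate is $M_m(\lambda t')$, where $t'\ge t$ solves $H(\lambda t')=H(\lambda t)+\lambda c$. Then

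$$
c=\int_t^{t'}H'(\lambda v)\,dv\ \ge\ \int_t^{t'}H'(\mu v)\,dv=\frac{H(\mu t')-H(\mu t)}{\mu}.
$$

So the new value of $-\log(1-q)$ is at least $H(\mu t)+\mu c\ge H(\mu t')$, as required. ∎

### B.3 Proof of Corollary 3.3

By Theorem 3.2, a class of pipelines can separate the gap if and only if its extremal chain does so when tuned to $h(\lambda)=1-\varepsilon$.

**All pipelines.** The condition is $\delta\ge\delta_m$, where

$$\delta_m=1-\frac{S_m^{-1}(\varepsilon)}{S_m^{-1}(1-\varepsilon)}>0.$$

By the central limit theorem, the two quantiles are $m\mp z\sqrt m+o(\sqrt m)$. Hence $\delta_m\sim2z/\sqrt m$, which gives $m_{\rm all}\sim4z^2/\delta^2$.

**Offline pipelines.** The equation $M_m(\lambda t)=1-\varepsilon$ means that $e^{-\lambda t}=x$, where $x=1-e^{-A/m}$. The separation condition becomes

$$
Q:=\frac{\log(1-x^{1-\delta})}{\log(1-x)}\ \ge\ \frac BA,
$$

where $B/A>1$. The function $-\log(1-u)/u$ is increasing and lies between $1$ and $1/(1-u)$. So for $\delta\le1/2$,

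$$
x^{-\delta}\le Q\le\frac{x^{-\delta}}{1-\sqrt x}.
$$

Since $x\le A/m$, the lower bound shows that every $m\ge A(B/A)^{1/\delta}$ suffices.

For the converse, note that $Q\to1$ as $\delta\to0$ for each fixed $m$. Hence $m_{\rm off}\to\infty$, and the corresponding $x$ tends to zero. The upper bound on $Q$ gives

$$
x\le(A/B)^{1/\delta}\,(1-\sqrt x)^{-1/\delta}.
$$

As $A/B<1$ and $x\to0$, this shows that $x$ is exponentially small in $1/\delta$. Consequently $(1-\sqrt x)^{-1/\delta}\to1$. Finally $m_{\rm off}\sim A/x$, so $m_{\rm off}\ge(1-o(1))A(B/A)^{1/\delta}$. ∎

### B.4 Proof of Theorem 4.1

By (1), $1-h(\lambda)=e^{-\lambda t}J(\lambda)$, where

$$
J(\lambda)=1+\int_0^\infty w(s)\,\lambda e^{\lambda(s-T)}\,ds.
$$

So $\tau=t-k$, with $k(\lambda)=\lambda^{-1}\log J(\lambda)$. The student exaggerates if and only if $k$ is non-increasing.

**Part (a).** Let $c$ be the smallest number in $[T,\infty)$ such that $w=0$ almost everywhere on $(c,\infty)$. Put

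$$
U(\lambda)=\int_0^Tw(s)e^{\lambda(s-T)}ds,\qquad V(\lambda)=\int_T^c(1-w(s))e^{\lambda(s-T)}ds.
$$

Then $J=e^{\lambda(c-T)}+\lambda U-\lambda V$. The condition in the theorem says exactly that $V\equiv0$.

Suppose $V\equiv0$. Then

$$
k(\lambda)=c-T+\lambda^{-1}\log(1+\lambda x(\lambda)),\qquad x(\lambda)=e^{-\lambda(c-T)}U(\lambda).
$$

The function $x(\lambda)$ is non-increasing. For $x>0$, the expression $\lambda^{-1}\log(1+\lambda x)$ increases in $x$ and strictly decreases in $\lambda$. So $k$ is non-increasing, and strictly decreasing if $U\not\equiv0$.

If $U\equiv0$, then $k\equiv c-T$. This is the student that trains on the labels alone until time $T$, at which point it equals its teacher and distillation leaves it unchanged. The exception "$w=0$ almost everywhere" in the statement thus refers to the interval $(0,T)$.

Suppose instead that $V\not\equiv0$, so that $c>T$. We have $V(\lambda)\ge V(0)>0$ and $U(\lambda)\le1/\lambda$. Hence $k(\lambda)<c-T$ for all large $\lambda$. On the other hand, for every small $\eta>0$,

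$$
J(\lambda)\ge\lambda e^{\lambda(c-\eta-T)}\int_{c-\eta}^cw(s)\,ds,
$$

and the integral is positive by the choice of $c$. So $k(\lambda)$ tends to $c-T$ from strictly below, and it cannot be non-increasing.

**Part (b).** The first claim follows from (a). For the second, we have

$$J(\lambda)=1+we^{\lambda(t-T)}-we^{-\lambda T}.$$

The function $k$ is analytic on a neighbourhood of $[0,\infty)$, with

$$
k(0)=wt,\qquad k'(0)=\tfrac12wt\,\big((1-w)t-2T\big).
$$

If $(1-w)t<2T$, then $k'(0)<0$ and the student does not reverse.

Let $(1-w)t>2T$, and fix $v>k(0)$. The function $D(\lambda)=J(\lambda)-e^{\lambda v}$ is a nonzero combination of at most four exponentials. By Rolle's theorem it has at most three real zeros. One of them is $0$. Another is negative, because $D'(0)<0$ and $D(\lambda)\to-\infty$ as $\lambda\to-\infty$.

So $k$ takes each value above $k(0)$ at most once on $(0,\infty)$. Since $k'(0)>0$, it initially exceeds $k(0)$, and it cannot return to $k(0)$ without repeating a larger value. Thus $k$ is injective, and hence strictly increasing.

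If $(1-w)t=2T$, taking a limit of smaller teacher times shows that $k$ is non-decreasing. It is analytic, and it is not constant because $k(\infty)=t-T>wt$. So it is strictly increasing. ∎

### B.5 Proof of Theorem 5.1

Let $F=S_m$ for general pipelines and $F=M_m$ for offline ones. In both cases $F\le a$. Define the increasing function $\Psi=F\circ a^{-1}$ on $[0,1]$, with $\Psi(1)=1$.

**Step 1: $\Psi(xy)\ge\Psi(x)\Psi(y)$.** For $F=M_m$ this is an equality. For $F=S_m$, let $f(\ell)=\log\Psi(e^\ell)$ for $\ell\le0$. At $\ell=\log a(u)$,

$$
f'(\ell)=\frac{u^{m-1}}{(m-1)!}\cdot\frac{a(u)}{S_m(u)}=\frac{\sum_{j\ge1}u^j/\big(j!\,(m-1)!\big)}{\sum_{j\ge1}u^j/(j+m-1)!}.
$$

The coefficient ratios $\binom{j+m-1}{j}$ increase in $j$, so $f$ is convex by Lemma B.2. Since $f(0)=0$, for $\ell_1,\ell_2<0$ we get

$$f(\ell_i)\le\frac{\ell_i}{\ell_1+\ell_2}\,f(\ell_1+\ell_2),\qquad i=1,2.$$

Adding the two inequalities proves the claim. The cases where $x$ or $y$ lies in $\{0,1\}$ are immediate.

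**Step 2: the upper bound.** Let $h$ exaggerate, and write $h_k=h(\lambda_k)$. Compare it with label training for time $T=\tau(\lambda_1)$, and write $a_k=a(\lambda_kT)$.

Exaggeration gives $a_1=h_1$ and $a_k\ge h_k$. So label training has no larger bias term in (2). Since $\Gamma_n(F)\ge1$, it remains to show that

$$\sum_ka_k^2\le\Gamma_n(F)\sum_kh_k^2.$$

This is trivial if $T=0$, so let $T>0$.

Choose $t$ with $F(\lambda_1t)=h_1$. Since $F\le a$, we have $t\ge T$. The ratio $a(\lambda_kv)/a(\lambda_1v)$ is non-decreasing in $v$, because its logarithmic derivative is

$$
\frac1v\left[\frac{\lambda_kv}{e^{\lambda_kv}-1}-\frac{\lambda_1v}{e^{\lambda_1v}-1}\right]\ge0.
$$

With $z_k=a_k/a_1\in(0,1]$, it follows that $a(\lambda_kt)\ge z_k\,a(\lambda_1t)$. Theorem 3.2 and Step 1 now give

$$
h_k\ \ge\ \Psi(a(\lambda_kt))\ \ge\ \Psi\big(z_k\,a(\lambda_1t)\big)\ \ge\ \Psi(z_k)\,h_1 .
$$

Therefore

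$$
\frac{\sum_ka_k^2}{\sum_kh_k^2}\le\frac{1+\sum_{k\ge2}z_k^2}{1+\sum_{k\ge2}\Psi(z_k)^2}\le\Gamma_n(F).
$$

The last step averages, over $k\ge2$, the inequalities $1+(n-1)z_k^2\le\Gamma_n(F)\big(1+(n-1)\Psi(z_k)^2\big)$.

**Step 3: the bound is sharp.** Both chains exaggerate, because $-\log(1-F)$ is convex and vanishes at zero. For $M_m$, convexity is (4). For $S_m$, the derivative is the reciprocal of $\sum_{j<m}\frac{(m-1)!}{j!}u^{j-m+1}$, and this sum decreases in $u$.

Fix $u>0$ and let $t\to\infty$. Take a problem with

$$
\lambda_1=1,\qquad\lambda_2=\dots=\lambda_n=u/t,\qquad\theta_1^2=e^{2t-2\sqrt t},\qquad\theta_2=\dots=\theta_n=0.
$$

Since $1-F(t)=O(t^me^{-t})$, the risk of the chain with filter $F(\lambda t)$ tends to $1+(n-1)F(u)^2$.

Label training for a time $T\le t-2\sqrt t$ has bias term at least $e^{2\sqrt t}$. For larger $T$, its variance term is at least

$$
a(t-2\sqrt t)^2+(n-1)\,a\big(u(1-2/\sqrt t)\big)^2,
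$$

which tends to $1+(n-1)a(u)^2$. Taking the supremum over $u$ shows that the gain approaches $\Gamma_n(F)$.

**Step 4: evaluating the constants.** For $F=M_2$, put $x=a(u)^2$. The ratio $(1+(n-1)x)/(1+(n-1)x^2)$ is largest when $(n-1)x^2+2x=1$. This gives $x=1/(1+\sqrt n)$, where the ratio equals $1/(2x)=(1+\sqrt n)/2$.

For the asymptotics, note that on $u\ge u_0>0$ the ratio is at most $F(u_0)^{-2}$, uniformly in $n$. So only small $u$ matter. There $a(u)\sim u$ and $F(u)\sim cu^m$, with $c=1$ for $M_m$ and $c=1/m!$ for $S_m$. Substituting $v=nc^2u^{2m}$ gives

$$
\Gamma_n(F)\sim c^{-2/m}\,n^{1-1/m}\,\max_{v>0}\frac{v^{1/m}}{1+v}.
$$

The maximum is attained at $v=1/(m-1)$ and equals $(m-1)^{1-1/m}/m$. ∎

### B.6 Proof of Proposition 5.2

Along the $k$'th right singular vector of $\mathbf X$, the estimation error is $(h_k-1)\beta_k^\star+h_k\xi_k/\sqrt{\lambda_k}$. Its second moment is $\sigma^2[\rho(1-h_k)^2+h_k^2/\lambda_k]$. All cross moments vanish, including those with the null space of $\mathbf X$. So the risk equals

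$$
\text{const}+\sum_kc_k\big(h_k-h^\star(\lambda_k)\big)^2,\qquad h^\star(\lambda)=\frac{\rho\lambda}{1+\rho\lambda},
$$

where the constant and the weights $c_k>0$ do not depend on $h$. The effective time of $h^\star$ is $\tau^\star(\lambda)=\lambda^{-1}\log(1+\rho\lambda)$, which is strictly decreasing.

**Part (a).** Let $\tau$ be non-decreasing. It is continuous by Theorem 3.1. Choose $T$ as follows.

- If $\tau$ and $\tau^\star$ meet on $[\lambda_n,\lambda_1]$, let $T$ be their common value.
- If $\tau>\tau^\star$ throughout that interval, let $T=\tau(\lambda_n)$.
- If $\tau<\tau^\star$ throughout, let $T=\tau(\lambda_1)$.

In each case $T$ lies between $\tau(\lambda_k)$ and $\tau^\star(\lambda_k)$ for every $k$. Hence $a(\lambda_kT)$ is at least as close to $h^\star(\lambda_k)$ as $h_k$ is.

**Part (b).** The risk of label training decreases for $T<\tau^\star(\lambda_1)$ and increases for $T>\tau^\star(\lambda_n)$. So an optimal stopping time exists and has the form $T=\tau^\star(\nu)$, for some $\nu\in[\lambda_n,\lambda_1]$.

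For small $\eta>0$, train a teacher for time $T-\eta/\nu$, and a student with constant weight $w=e^{-\eta}$. As the student's training time grows, its effective time converges to

$$
T+\eta\,(1/\lambda-1/\nu).
$$

This equals $T$ at $\lambda=\nu$. For small enough $\eta$, it lies strictly between $T$ and $\tau^\star(\lambda_k)$ at every $\lambda_k\ne\nu$. At least one such eigenvalue exists, because $\lambda_1>\lambda_n$.

The limiting student therefore has strictly smaller risk than optimal early stopping. By continuity, so does every student trained for a long enough finite time, and these students reverse by Theorem 4.1(b). ∎
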